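# Distributionally Robust Learning at Scale Needs Memory: Near-Optimal Lower Bounds for Stochastic and Variance-Reduced Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable methods for distributionally robust optimization (DRO) and heavily constrained learning sample their $m$ constraints and avoid storing a dual variable for each one. We determine how many constraint checks such methods need. For linear constraints in $\mathbb R^d$ and accuracy $\epsilon$, let $\Lambda=\min\{\epsilon^{-2/3},\sqrt d\ln(1/\epsilon),d\}$. We prove that $m\Lambda^{1-o(1)}$ checks are necessary for every algorithm that samples uniformly and has at most $m/\mathrm{poly}(\Lambda)$ bits of memory. The bound extends to adaptive importance sampling, provided each sampling distribution is spread over $\mathrm{poly}(\Lambda)$ times more constraints than the memory has bits. With memory up to $m^{1/3}/\mathrm{poly}(\Lambda)$, it also holds for any mixture of mini-batches, full passes and reshuffled epochs. This last class contains the usual small-memory variance-reduced methods, and for it the bound is tight at every accuracy.

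## 1 Introduction

Given losses $f_1,\dots,f_m$, penalized DRO solves
$$\min_x\Big[\Psi(x)\triangleq\max_{p\in\Delta_m}\ \sum_{i=1}^m p_if_i(x)-\gamma D(p)\Big],\tag{1}$$
where $D$ is a divergence from the uniform distribution. Wasserstein DRO and fairness requirements lead to the related heavily constrained problem
$$\min_x\ r(x)\quad\text{subject to}\quad f_i(x)\le0,\ \ i\in[m].\tag{2}$$

Haddadpour, Kamani, Mahdavi and Karbasi [1] raise two objections to primal-dual methods for these problems: they store a distribution of dimension $m$, and they must sample from it. Their alternative, GCIVR, keeps a few vectors in $\mathbb R^d$ and alternates full passes with uniform mini-batches. For strongly convex instances of (2) they state a bound of $O((m+\kappa\sqrt m)\ln(1/\epsilon))$ checks and one final projection, where $\kappa$ is a condition number of a smoothed objective. They suggest that heavily constrained problems are therefore about as cheap as unconstrained ones. The underlying question is this:

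> How many constraint checks does a stochastic method need if it cannot afford memory proportional to $m$?

The two standard tools for lower bounds do not answer it. Oracle complexity ignores memory, and with unlimited memory a linear constraint never has to be checked twice. Communication arguments divide the input among players who each own a stretch of the stream. A stochastic method sees each constraint at many independent times, so it respects no such division.

We answer the question in terms of
$$\Lambda=\Lambda(d,\epsilon)\triangleq\min\big\{\epsilon^{-2/3},\ \sqrt d\,\ln(1/\epsilon),\ d\big\}.$$
Our **contributions** are as follows.

- We prove that adaptive sampling methods with $S$ bits of memory need $m\Lambda^{1-o(1)}$ checks, unless they sample some constraint with probability above $1/(S\,\mathrm{poly}(\Lambda))$. For uniform sampling this covers all memory sizes up to $m/\mathrm{poly}(\Lambda)$.
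- We prove the same bound, for memory up to $m^{1/3}/\mathrm{poly}(\Lambda)$, for methods that freely combine uniform samples, full passes and random reshuffling. It applies to (2) even when $r$ has condition number one.
- We give a uniform-sampling algorithm that attains the first and third terms of $\Lambda$. Together with a known interior point method, it shows that the second lower bound is tight at every accuracy.

All proofs not given in the text are in the **appendix**.

### 1.1 Related Work

**DRO and heavily constrained optimization.** Cotter et al. [2] learn a distribution over the constraints, and Narasimhan et al. [3] replace it by a parametric model. Mini-batch and variance-reduced DRO methods appear in [4, 5]. For the maximum of $m$ convex functions, Carmon et al. [6, 7] show that the coefficient of $m$ in the oracle complexity is about $\epsilon^{-2/3}$ for Lipschitz losses and $\epsilon^{-1/3}$ for smooth losses. Their lower bounds use nonlinear losses in high dimension and say nothing about memory.

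**Optimization with bounded memory.** Clarkson's reweighting method [8] solves linear programs in $\tilde O(d)$ passes [9], and an interior point method uses $\tilde O(\sqrt d\log(1/\epsilon))$ passes [10]. The lower bounds in [9, 11] concern adversarial orders and rule out at most logarithmically many passes. The memory–query tradeoffs initiated in [12] concern memory below $d^2$. Our bounds allow any fixed polynomial in $d$, once $m$ is a large enough polynomial.

**Random queries and pointer chasing.** Raz and Zhan [13] and Dinur [14] prove time–space tradeoffs under uniformly random queries for functions of high sensitivity. Lemma B.2 is in the same spirit, but it allows adaptive sampling, and we apply it to a problem whose answer depends on few inputs. Streams in one fixed random order are treated in [15]. Our instance encodes pointer chasing [16], uses hashing in the manner of the Count-Min sketch [17], and shares the scaling $\epsilon^{-2/3}$ with the chain of [6].

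## 2 DRO via Linear Feasibility

Let $f_i(x)=\langle a_i,x\rangle-b_i$ with $\|a_i\|\le1$ and $|b_i|\le1$. Assume that some $x^*$ in the Euclidean unit ball has $f_i(x^*)\le0$ for all $i$. We study the problem
$$\text{find }x\in\mathbb R^d\text{ with }\max_{i\in[m]}f_i(x)\le\epsilon.\tag{3}$$
It reduces to each problem below, one constraint at a time.

**DRO with KL or $\chi^2$ divergence.** If $0\le D\le\bar D$, then $\max_if_i-\gamma\bar D\le\Psi\le\max_if_i$. So when $\gamma\bar D\le\epsilon/2$, every $\epsilon/2$-minimizer of $\Psi$ on the unit ball solves (3). We may take $\bar D=\ln m$ for KL. For $\chi^2$ we have $\bar D=m/2$, so only very small penalties are covered.

**Heavily constrained optimization.** Consider
$$\min_{x,t}\ \tfrac12\|x\|^2+\tfrac12(t+1)^2\quad\text{subject to}\quad\langle a_i,x\rangle-\epsilon b_i-t\le0,\ \ i\in[m].\tag{4}$$
The objective has condition number one. Every subgradient of the maximal constraint has norm at least one, so the regularity assumption of [1] holds with $\rho=1$.

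**Claim 2.1.** *If $(x,t)$ has objective error and constraint violation at most $\epsilon^2/4$ in (4), then $x/\epsilon$ solves (3).*

Indeed, $(\epsilon x^*,0)$ is feasible and the objective is at least $\frac12+t$. Hence $t\le\frac34\epsilon^2$, and $\epsilon f_i(x/\epsilon)\le t+\epsilon^2/4\le\epsilon^2$.

| Reference | Access | Memory | Checks for (3) |
|---|---|---|---|
| [8, 9] | passes | small | $\tilde O(md)$ |
| [10] | passes | small | $\tilde O(m\sqrt d\ln(1/\epsilon))$ |
| **Theorem 4.3** | uniform samples | small | $\tilde O(m\min\{\epsilon^{-2/3},d\})$ |
| **Theorem 4.1(i)** | adaptive samples of spread $h$ | $h/\mathrm{poly}(\Lambda)$ | $\ge m\Lambda^{1-o(1)}$ |
| **Theorem 4.1(ii)** | uniform samples, passes, reshuffling | $m^{1/3}/\mathrm{poly}(\Lambda)$ | $\ge m\Lambda^{1-o(1)}$ |

*Table 1. "Small" means polynomial in $d$ and $\log(m/\epsilon)$. The notation $\tilde O$ hides factors polylogarithmic in $m$ and $d$.*

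## 3 Algorithms with Bounded Memory

A *check* returns a triple $(i,a_i,b_i)$. An algorithm with $S\ge1$ bits of memory is in one of $2^S$ states between checks. Its next state is an arbitrary function of its current state and the check, and its output is an arbitrary function of its halting state. All its rules may depend on a free random string. Computation is not charged.

**Definition 1.** A *sampling algorithm of spread $h$* draws its next index from a distribution $\pi_s$ determined by its state $s$, where $\max_i\pi_s(i)\le1/h$. Uniform sampling has $h=m$.

**Definition 2.** An *epoch algorithm* repeatedly chooses, according to its state, one of three operations: a uniform sample, a pass in the order $1,\dots,m$, or a pass in a fresh uniformly random order. A pass costs $m$ checks.

Finite-precision implementations of SVRG, SARAH, GCIVR and reshuffled SGD are epoch algorithms.

Our upper bound adds an averaging step to Clarkson's method. As in [9], weights are recomputed from past iterates and are not stored. Let $\nu=\lceil\log_2(3m)\rceil$, $u=\lceil\nu\epsilon^{-2/3}\rceil$ and $T=\min\{\nu+2u,\ d\nu+1\}$.

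> **Algorithm 1 (reweight, solve, average).** Start with an empty working set. For $t=1,\dots,T$:
> 1. Give constraint $i$ the weight $2^{|\{s<t:\,f_i(x_s)>0\}|}$.
> 2. Read $O(m\log(mT))$ uniform samples. Use weighted reservoirs to make $O(dT\log(dT))$ independent draws from them, and add these to the working set.
> 3. Let $x_t$ be the point of least norm that satisfies the working set.
>
> If $T=d\nu+1$, output $x_T$. Otherwise output the average of the $u$ iterates $x_t$, $t>\nu$, for which $\|x_t\|^2-\|x_{t-\nu}\|^2$ is smallest.

## 4 Complexity Analysis

### 4.1 Lower Bounds

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $m\ge16$, $\epsilon\le1/3$ and $\Lambda\ge(\ln m)^C$. Suppose an algorithm with $S$ bits of memory solves every instance of (3) with probability at least $2/3$, and that it is either*

*(i) a sampling algorithm of spread $h\ge S\Lambda^C$, or*

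*(ii) an epoch algorithm, with $m\ge S^3\Lambda^C$.*

*Then its worst-case number of checks is at least*
$$m\,\Lambda\,\exp\!\big(-C\sqrt{\ln\Lambda\cdot\ln\ln m}\,\big).$$

This is $m\Lambda^{1-o(1)}$ whenever $\ln m=\Lambda^{o(1)}$, for example when $m$ is polynomial in $\Lambda$. Section 2 now gives the following.

**Corollary 4.2.** *The same bound holds for minimizing KL-penalized DRO with linear losses to accuracy $\epsilon/2$ when $\gamma\le\epsilon/(2\ln m)$. It also holds for solving (4) to accuracy $\delta=\epsilon^2/4$, in which case $\Lambda\asymp\min\{\delta^{-1/3},\sqrt d\ln(1/\delta),d\}$.*

**Comparison with previous results.** We know of no earlier lower bound above $m\,\mathrm{polylog}(m)$ for linear constraints in either access model. Corollary 4.2 does not contradict the rate stated in [1], whose $\kappa$ depends on the smoothing parameter and hence on the accuracy. It shows that this $\kappa$ cannot be replaced by a function of $\rho$ and the condition number of $r$. More generally, no small-memory variance-reduced method becomes nearly optimal and nearly feasible in $O(\log(1/\delta))$ epochs with a dimension-free constant.

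**Idea of the proof.** The instance contains a chain of constraints that say "if register $k$ holds address $\alpha$, then register $k+1$ holds $\alpha'$". They are hidden among random decoys, which are satisfied because their premises fail. A fractional solution can cheat slightly at each link, and preventing this directly would cost about $K^3$ dimensions for $K$ links. We route the chain through a tree of random locations, which lowers the cost to $K^{2+o(1)}$. We then reuse the empty locations at geometrically decreasing scales, which gives the factor $\ln(1/\epsilon)$.

It remains to show that reading a link too early is useless. A sampling algorithm forgets almost every sample it reads, so early reads can be deleted. An epoch algorithm can compute exact checksums, so deletion fails. There we make many decoys copy the arrival times of each link. The algorithm cannot detect this, and the copied groups become the players of a communication protocol.

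**Remark 1.** With $\tilde O(md)$ words of memory, $O(m\log m)$ uniform samples suffice. Memory is thus the only obstacle. For uniform sampling, Theorem 4.1(i) locates the amount needed up to a factor polynomial in $d$ and $\log(m/\epsilon)$.

### 4.2 Upper Bounds

**Theorem 4.3.** *With probability at least $2/3$, Algorithm 1 solves (3) and its output has norm at most $\|x^*\|$. It uses $\tilde O(m\min\{\epsilon^{-2/3},d\})$ uniform samples and stores $\tilde O(dT^2)$ constraints. Moreover, some epoch algorithm solves (3) with $\tilde O(m\Lambda)$ checks and $\mathrm{poly}(d,\log(m/\epsilon))$ memory.*

## 5 Conclusion

For epoch algorithms with memory between $\mathrm{poly}(d,\log(m/\epsilon))$ and $m^{1/3}/\mathrm{poly}(\Lambda)$, problem (3) takes $m\Lambda^{1\pm o(1)}$ checks. The same lower bound holds for adaptive sampling.

Three questions remain open. We attain the middle term of $\Lambda$ with passes, not with sampling alone. We do not know whether the memory in Theorem 4.1(ii) can be raised to nearly $m$. Finally, removing the spread condition would give a polynomially superlinear time bound for general branching programs, far beyond results such as [18].

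# Appendix

## A The Hard Instance

**Definition 3.** A *hidden chain* with parameters $(K,G,\Gamma)$ consists of:

- a random sign $\beta$;
- at most $m/3$ random *public* constraints;
- random *planted* constraints $\varphi_1,\dots,\varphi_G$;
- a fixed, finitely supported law $\mu$ of *decoy* constraints.

All constraints are normalized as in (3). Each index $g$ has a fixed *step* $k(g)\in[K]$, and exactly one planted constraint of each step is called its *link*. We require three properties.

**(H1)** With probability at least $0.99$, both of the following hold. The public constraints, the planted constraints and $m$ independent decoys have a common solution in the unit ball. Every point that violates no public or planted constraint by more than $\epsilon$ has a last coordinate of sign $\beta$.

**(H2)** There is a filtration $\mathcal G_1\subseteq\dots\subseteq\mathcal G_{K+1}$ for which the public constraints are $\mathcal G_1$-measurable, the link of step $k$ is $\mathcal G_{k+1}$-measurable, and the other planted constraints of step $k$ are $\mathcal G_k$-measurable. The sign $\beta$ is uniform given $\mathcal G_K$.

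**(H3)** For $k<k(g)$, the conditional law of $\varphi_g$ given $\mathcal G_k$ is at most $\Gamma\mu$.

**Proposition A.1.** *Let $w=\lceil4\log_2m\rceil\ge64$, $L\ge3$, $R=w^{L+1}$, $n=R^L$, $q=8R^2$ and $1\le H\le R^{L-3}$. Suppose*
$$m\ge3n^4,\qquad d\ge2n^2q^2,\qquad\epsilon\le\frac{(4wn^2)^{1-H}}{48\,q\,n^{3/2}}.$$
*Then there is a hidden chain with $K=Hn$, $G\le2K$ and $\Gamma=Gn^3$.*

The rest of this section proves the proposition. Put $\eta=2w/q$ and $\theta=1/(2wn)$.

### A.1 Construction

**Nodes.** There are $H$ *stages* $i=0,\dots,H-1$, each a complete $R$-ary tree of depth $L$. A node of depth $e$ is $v=(i,\tau)$ with $\tau\in[R]^e$, and its children are $vl$ for $l\in[R]$. Number the leaves $k=1,\dots,K$ lexicographically. Let $k_v$ be the first leaf below $v$, and put $\lambda_k=\theta^i$ for a leaf of stage $i$. A *depth-$e$ team* is the set of stages that share a value of $\lfloor i/\max\{1,R^{e-3}\}\rfloor$.

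**The secret.** Draw $\beta\in\{\pm1\}$ and *addresses* $\alpha_1,\dots,\alpha_K\in[q]^q$ uniformly and independently. Each node $v$ of depth $e$ also has a *location* $j_v\in[R]^e$. Roots have the empty location, and each internal node draws a tuple $c_v\in[R]^R$ and sets $j_{vl}=(j_v,c_{v,l})$.

The tuples are drawn stage by stage, in preorder. A *rival* of $v=(i,\tau)$, of depth $e$, is a node $(i',\tau)$ with the same location, where $i'<i$ lies in the depth-$(e+2)$ team of $i$. If $v$ has at most $3L$ rivals, each $c_{v,l}$ is drawn independently and uniformly from the values that no rival uses in coordinate $l$. Otherwise we declare *overflow* and draw $c_v$ uniformly. Without overflow:

> **(X)** If $i\ne i'$ lie in the same depth-$(e+1)$ team and $\tau\in[R]^e$, then $j_{(i,\tau)}\ne j_{(i',\tau)}$.

**Variables.** A *cell* of depth $e$ is a triple $(\tau,j,t)$, where $\tau,j\in[R]^e$ and $t$ is a depth-$e$ team. There are at most $R^{L-e}$ such teams, so there are at most $n^2$ cells of depth $L$ and at most $2n^2$ in all. Each cell has a scalar variable $p$, and each cell of depth $L$ also has a matrix variable $y\in\mathbb R^{q\times q}$. One more scalar $z$ is the last coordinate. This uses at most $2n^2q^2$ dimensions.

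For $v=(i,\tau)$ of depth $e$, let $p(v,j)$ be the scalar of the cell $(\tau,j,t)$ with $i\in t$. Define $y(k,j)$ in the same way. For internal $v$, let $\bar p(v,j)$ be the sum of the scalars of the cells $(\tau,j,t')$, over the depth-$e$ teams $t'$ that precede $t$ within its depth-$(e+1)$ team. This sum has fewer than $R$ terms.

For an address $\alpha$, let $u_\alpha$ be the unit-norm matrix with entries $q^{-1/2}$ at the positions $(s,\alpha(s))$ and zeros elsewhere. Define
$$\sigma(k,j,\alpha)=\langle u_\alpha,y(k,j)\rangle,\qquad\psi(k,j,\alpha)=(1+\eta)\,\sigma(k,j,\alpha)-\eta\,p(k,j).$$

**Constraint types.** Write $\sigma,\psi$ for $\sigma(k,j,\alpha),\psi(k,j,\alpha)$. Each leaf $k$ has a *link* type:
$$\sigma(k+1,j',\alpha')\ge\frac{\lambda_{k+1}}{\lambda_k}\,\psi\quad(k<K),\qquad\qquad\beta'z\ge\psi-\frac{\lambda_K}2\quad(k=K).$$
Each internal node $v$, with $k=k_v$, has a *floor* type and a *cap* type:
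$$p(v,j')\ge\psi,$$
$$\sum_{l=1}^Rp\big(vl,(j',c_l)\big)\le(R-w)\sigma+w\big(p(v,j')+\bar p(v,j')\big)+\frac{\lambda_k-\sigma}{n}.$$
There are $G\le2K$ types, and the step of each is its $k$. The parameters of a type are those of $j,j',\alpha,\alpha',c,\beta'$ that occur in it.

The planted constraint of each type uses the secret values of its parameters. A decoy has a uniformly random type and uniformly random parameters.

**Public constraints.** These are $\sigma(1,j_1,\alpha_1)\ge1$; the bound $p\ge0$ in every cell; the entrywise bound $\sqrt q\,y\le p$ in every cell of depth $L$; and, for all $\tau$ and $t$ of depth $e$,
$$R^{-e}\sum_jp_{(\tau,j,t)}\le R^{-e}\sum_{i\in t}\theta^i.\tag{5}$$
There are at most $2n^2q^2\le m/3$ of them.

### A.2 Feasibility

Given the earlier stages, a node of depth $e$ takes any fixed location with probability at most $(R-3L)^{-e}\le2R^{-e}$. A depth-$(e+2)$ team with more than one stage has at most $R^{e-1}$ stages. So $3L$ of them share a given location at a given $\tau$ with probability at most $(2/R)^{3L}/(3L)!\le n^{-3}$. There are at most $2n^2$ choices of $\tau$, location and team, so overflow has probability at most $2/n$. Assume from now on that (X) holds.

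Let $x^{(i)}$ have $p(v,j_v)=1$ and $y(k,j_k)=u_{\alpha_k}$ for the nodes and leaves of stage $i$, and zeros elsewhere. Let $x^*=\sum_i\theta^ix^{(i)}$, with last coordinate $z=\beta\lambda_K/2$. Then $\|x^*\|\le3\sqrt n$, and $x^*$ satisfies the public constraints. By (X), it satisfies every planted constraint with equality.

Call a decoy *typical* if its $\alpha$ agrees with every secret address in at most $w$ coordinates and, for a cap, its $c$ agrees with every secret tuple in at most $w$ coordinates. All $m$ decoys are typical except with probability $2Km/w!\le2/m^2$.

For a typical decoy, at $x^*$ we have $0\le\sigma\le(w/q)\,p(k,j)$, and hence $\psi\le0$. So typical links and floors hold.

Now take a typical cap at $v=(i,\tau)$ of depth $e$. Its left side is at most $w\sum\theta^{i'}$, summed over the stages $i'$ in the depth-$(e+1)$ team of $i$ with $j_{(i',\tau)}=j'$. The stages $i'\le i$ contribute at most $w(p(v,j')+\bar p(v,j'))$. The later stages contribute at most $2w\theta^{i+1}=\lambda_k/n$. The total coefficient of $\sigma$ on the right is positive, so the cap holds.

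### A.3 Approximate solutions reveal $\beta$

Suppose $x$ violates each public and planted constraint by at most
$$\delta=(4wn^2)^{1-H}/(16n).$$
Write $p_v,\bar p_v,\sigma_k,\psi_k$ for the values at $x$ with the secret parameters, and put $J_v=p_v-\sigma_{k_v}$.

For a leaf, the entrywise bounds give $J_k\ge-\delta$. Hence $\ell_k\triangleq\eta(J_k+\delta)+\delta$ satisfies $\ell_k\ge\delta$ and $\psi_k-\delta\ge\sigma_k-\ell_k$. Within a stage, the links therefore give $\sigma_{k+1}\ge\sigma_k-\ell_k$.

For stage $i$, let $D_i$ be the positive part of $\theta^i-\sigma_k$ at its first leaf, and let $\Sigma_i$ be the sum of $\ell_k$ over its leaves. Put $\Delta_i=D_i+\Sigma_i$ and $U_i=\sum_{i'<i}\Delta_{i'}$. For every leaf $k$ and internal node $v$ of the stage, the links and floors give
$$\min\{\sigma_k,\ \psi_k-\delta,\ p_v\}\ge\theta^i-\Delta_i.\tag{6}$$

*Earlier stages.* Let $v=(i,\tau)$ have depth $e<L$, and let $t'$ be a team that occurs in $\bar p_v$. By (X), the stages of $t'$ have distinct locations at $\tau$, all different from $j_v$. Apply (6) to their cells and $p\ge-\delta$ to the other cells in (5). This gives
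$$p_{(\tau,j_v,t')}\le\sum_{i'\in t'}\Delta_{i'}+2R^e\delta.$$
So $\bar p_v\le U_i+2n\delta$. Since $\bar p_v=0$ in stage $0$ and $\Delta_0\ge n\delta$, we always have $\bar p_v\le3U_i$.

*One stage.* The planted cap at $v$ now gives
$$\sum_lJ_{vl}\le wJ_v+R\sum_{k\text{ below }v}\ell_k+3wU_i+\frac{\Delta_i}n+\delta.$$
Let $J^{(e)}$ be the sum of $J_v$ over the nodes of depth $e$ in stage $i$. For $e<L$ there are at most $n/R$ of these nodes, and $3w\le R$. Therefore
$$J^{(e+1)}\le wJ^{(e)}+R\Sigma_i+nU_i+\Delta_i+n\delta.$$
Constraint (5) gives $J^{(0)}\le D_i+\delta$. Iterating,
$$J^{(L)}\le w^L\big(2D_i+2R\Sigma_i+nU_i+2n\delta\big).$$
We have $\Sigma_i\le\eta J^{(L)}+2n\delta$ and $\eta w^L=1/(4R)$. It follows that $\Sigma_i\le D_i+nU_i+5n\delta$.

*All stages.* The first public constraint gives $D_0\le\delta$. The link into stage $i$, with (6), gives $D_i\le U_i+\delta$. Hence
$$U_{i+1}\le(n+3)U_i+6n\delta.$$
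So $U_1\le6n\delta$. For $i\ge1$ we have $U_i\ge n\delta$, which gives $U_{i+1}\le2nU_i$. Thus
$$\Delta_{H-1}\le6n\delta\,(2n)^{H-1}=\tfrac38\lambda_K.$$
By (6) and the last link, $\beta z\ge\lambda_K/8>0$.

Every constraint has a gradient of norm at most $q$ and a constant term of size at most $2$. Substitute $x=3\sqrt n\,x'$ and divide the constraints by $3q\sqrt n$. This gives the normalization of (3) with tolerance $\delta/(3q\sqrt n)\ge\epsilon$, and proves (H1).

### A.4 The filtration

Let $\mathcal G_k$ be generated by $\alpha_1,\dots,\alpha_k$ and the tuples $c_v$ with $k_v\le k$. Let $\mathcal G_{K+1}$ also contain $\beta$. Then (H2) holds by construction.

For (H3), let $k<k(g)$. Given $\mathcal G_k$, the addresses and the sign in $\varphi_g$ are uniform and independent of the tuples. Its tuple, if it has one, is drawn after those in $\mathcal G_k$. It therefore takes each value with probability at most $(R-3L)^{-R}\le4^{3L}R^{-R}\le nR^{-R}$. Relative to $\mu$, the two locations cost a further factor of at most $n^2$, and the type costs a factor $G$. ∎

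### A.5 The input distribution

Fix $N\in[m/2,2m/3]$. Put the public constraints, padded with $0\le0$, in the first $m-N$ positions. Fill the other $N$ positions with independent decoys $X_i$. Then choose distinct uniformly random positions $i_1,\dots,i_G$ among these $N$, and overwrite position $i_g$ with $\varphi_g$.

By (H1), an algorithm as in Theorem 4.1 guesses $\beta$ with probability at least $0.66$. To bound this probability we may fix its random string.

## B Lower Bound for Sampling Algorithms

### B.1 General Lemmas

Distances between laws are in total variation, and $\mathrm I$ denotes mutual information in nats.

**Lemma B.1.** *Consider two random sequences with the same start. Suppose that after each common history, the laws of the next term differ by at most a bound determined by that history. Let $E$ be the sum of these bounds along either one of the sequences. Then the distance between their laws is at most $\mathbb E[E]$, and at most $\delta+\Pr[E>\delta]$ for every $\delta>0$.*

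*Proof.* Couple the sequences maximally until they differ. The first bound is a union bound over the time of the first difference. For the second, a first difference while the running sum is at most $\delta$ has probability at most $\delta$. Any later first difference implies $E>\delta$. ∎

Fix an input and a sampling algorithm with at most $2^{S+1}$ states and spread $h\ge8GB$. Put $\omega=4GB/h$. For $|A|\le G$, an *$A$-run* makes $B$ checks and conditions each draw on avoiding the set $A$. This conditioning at most doubles each $\pi_s(i)$. So for $A'\subseteq A$, an $A'$-run and an $A$-run from the same state can be coupled to agree except with probability $\omega/2$.

Let $\mathsf K_A(s)$ be the law of the final state of an $A$-run from $s$, and let $s_t$ be its state before draw $t$. Let $\mathcal L_t$ be the law of the final state given $s_t$, and let $\mathcal L_{t,i}$ be that law when draw $t$ is replaced by $i$. For $i\in A$ define
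$$\mathrm{Inf}_A(s,i)=\sum_{t=1}^B\mathbb E\Big[\pi_{s_t}(i)\big(\|\mathcal L_{t,i}-\mathcal L_t\|+\omega\big)\Big].$$
This depends on the input only through entry $i$ and the entries outside $A$.

**Lemma B.2 (forgetting).**

*(a) For $A'\subseteq A$, we have $\|\mathsf K_{A'}(s)-\mathsf K_A(s)\|\le2\sum_{i\in A\setminus A'}\mathrm{Inf}_A(s,i)$.*

*(b) For $|A'|<G$, we have $\sum_{i\notin A'}\mathrm{Inf}_{A'\cup\{i\}}(s,i)\le2\sqrt{BS}+4\omega B$.*

*Proof.* (a) In hybrid $t$, let the first $t$ draws avoid $A$ and the others avoid $A'$. In hybrid $t-1$, draw $t$ equals $i\in A\setminus A'$ with probability at most $2\pi_{s_t}(i)$. Otherwise it is distributed as in hybrid $t$. The laws of the final state in these two cases are within $\omega/2$ of $\mathcal L_{t,i}$ and $\mathcal L_t$ respectively. Sum over $t$.

(b) Each path of an $(A'\cup\{i\})$-run has at most $(1-2/h)^{-B}\le2$ times its probability in an $A'$-run. Replacing $\mathcal L_t$ and $\mathcal L_{t,i}$ by their versions for the $A'$-run changes their distance by at most $\omega$. Let $Z_1,\dots,Z_B$ be the draws of the $A'$-run and let $s'$ be its final state. By Pinsker's inequality, the sum in (b) is at most
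$$2\sum_t\sqrt{\tfrac12\,\mathrm I(s';Z_t\mid Z_{<t})}+4\omega B.$$
The informations add up to at most $(S+1)\ln2$. Cauchy–Schwarz finishes the proof. ∎

### B.2 Deleting early reads

**Proposition B.3.** *There is an absolute constant $C_1$ such that the following holds for every hidden chain. A sampling algorithm with $h\ge S(2G\Gamma)^{C_1}$ that makes at most $Km/1000$ checks guesses $\beta$ with probability at most $0.6$.*

*Proof.* Put $\zeta=1/(202G^3\Gamma)$ and $B=\lceil16S/\zeta^2\rceil$. For large $C_1$ we have $m\ge h\ge32GB/\zeta$, so the bound in Lemma B.2(b) is at most $\zeta B$.

*Two processes.* Run the algorithm in blocks of $B$ draws, and maintain a *frontier* $k$, initially $1$. When the position of link $k$ is drawn, freeze the state and ignore the rest of the block. After the block, let the algorithm read that link, and increase $k$. Freezing costs one bit. A halted algorithm also ignores its draws. The simulation is complete after
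$$U=\lceil Km/(1000B)\rceil+K\le Km/(400B)$$
blocks. Let $\mathsf P$ be the sequence of states and frontiers between blocks. Let $\mathsf Q$ be the same process, except that a block with frontier $k$ is an $A_k$-run, where $A_k=\{i_g:k(g)>k\}$.

*The processes are close.* Let $E_g$ be the sum of $\mathrm{Inf}_{A_k}(s,i_g)$ over the blocks with frontier $k<k(g)$, where $s$ is the starting state of the block. By (H2), under $\mathsf Q$ the variable $E_g$ depends on the secret only through $\mathcal G_{k(g)-1}$ and $\varphi_g$. It does not depend on the overwritten decoy $X_{i_g}$. Let $E'_g$ be the same sum with $X_{i_g}$ in place of $\varphi_g$. By (H3), the law of $E_g$ is at most $\Gamma$ times the law of $E'_g$.

Stop $\mathsf Q$ when the frontier reaches $k(g)$. Let $\mathsf Q_g$ be the variant of this stopped process in which position $i_g$ holds $X_{i_g}$ and is not avoided. Given all other data, $\mathsf Q_g$ does not depend on $i_g$, which is uniform over at least $m/3$ positions. Lemma B.2(b) gives
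$$\mathbb E_{\mathsf Q_g}[E'_g]\le\xi\triangleq3U\zeta B/m\le\zeta G/100.$$
By Lemmas B.2(a) and B.1, the stopped process $\mathsf Q$ is within $2\xi$ of $\mathsf Q_g$, jointly with the data. Markov's inequality then gives
$$\Pr\nolimits_{\mathsf Q}\Big[E_g>\frac1{200G}\Big]\le\Gamma(200G+2)\,\xi\le\frac1{100G}.$$
By Lemma B.2(a), the one-step distances between $\mathsf P$ and $\mathsf Q$ add up to at most $2\sum_gE_g$. Lemma B.1 with $\delta=0.01$ shows that $\mathsf P$ and $\mathsf Q$ are within $0.02$, jointly with the data.

*The frontier is slow.* Let $u=\lfloor m/(100B)\rfloor$. Call step $k$ *quick* if, in $\mathsf Q$, the frontier reaches $k$ and leaves it within $u$ blocks. Let $\varphi_g$ be link $k$, and replace the part of the process before the frontier reaches $k$ by $\mathsf Q_g$. This costs $2\xi$. From then on, until $i_g$ is drawn, the process agrees with one that does not depend on $i_g$. So step $k$ is quick with probability at most $3uB/m+2\xi\le0.04$.

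Since $U\le uK/2$, the frontier reaches $K+1$ only if at least half of the steps are quick. This has probability at most $0.08$. The complementary event, and the final state on that event, depend on the secret only through $\mathcal G_K$. The guess is therefore correct with probability at most $0.5+0.08+0.02$. ∎

## C Lower Bound for Epoch Algorithms

**Proposition C.1.** *There is an absolute constant $C_2$ such that the following holds for every hidden chain with $K\ge10^5$. Let $\ell=\lceil3\log_2K\rceil$ and $P=\lfloor K/(100\ell)\rfloor$. If $m\ge S^3(2G\Gamma)^{C_2}$, then an epoch algorithm that makes at most $Pm$ checks guesses $\beta$ with probability at most $0.6$.*

*Proof.* Put $M=200G^3$, $V=3MP$ and $b=\lceil S(400G\Gamma)^2V^3\rceil$. Take $N$ divisible by $M$.

*Step 1: labels.* We generate the accesses in *phases*, each of which gives every position a label.

- In an ordered pass, the labels in $[M]$ split the last $N$ positions into equal consecutive intervals. The other positions have label $1$.
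- In a shuffled pass, the labels are independent and uniform in $[M]$. Positions arrive by increasing label, with ties in random order.
- Uniform samples are served from *batches*. In a batch, each position has an independent $\mathrm{Poisson}(1/M)$ label and occurs that many times, in random order. If the algorithm requests a pass, the rest of the batch is discarded.

This reproduces the model exactly. A *piece* is a batch, or the part of a pass with one label.

Except with probability $Ve^{-m/(8M)}\le0.01$, each of the first $V$ batches has at least $m/(2M)$ entries. The run then has at most $2MP+2P+1\le V$ phases. We cut it off after $V$ phases.

Generate in advance the labels of the planted positions for the ordered pass, for $P$ shuffled passes and for $V$ batches. Let $\mathcal E$ be the event that:

- in each pass, the planted labels are distinct, and no $\ell$ consecutive links have increasing labels;
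- in each batch, the planted labels sum to at most $1$.

Then
$$\Pr[\mathcal E^c]\le(P+1)\big(G^2/M+K/\ell!\big)+V(G/M)^2\le0.01.$$

Let the frontier $k$ start at $1$ and increase by one after each piece that contains link $k$. On $\mathcal E$, passes advance it by at most $P\ell\le K/100$ in total. The labels of a batch are independent of the past, so batches advance it by at most $V/M\le K/100$ in expectation. Hence the probability that $\mathcal E$ holds and the frontier reaches $K+1$ is at most $0.02$. From now on, condition on $\mathcal E$.

*Step 2: copying arrival times.* For each $g$, form a *bundle* $D_g$ from $i_g$ and $b-1$ further uniformly random positions of its interval. Change the process so that every member of $D_g$ always receives the label of $i_g$.

We make this change one position at a time. Fix the input, the planted positions and their labels, and the positions already changed. The next position is uniform over at least $m/(4M)$ choices, and the current process does not depend on it.

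Ordered passes are unaffected. In any other phase, fix the starting state and let $s'$ be the final state. The remaining labels $Z_i$ are independent, so $\sum_i\mathrm I(s';Z_i)\le S$. The label to be imposed has probability at least $1/(2M)$. Suppose that imposing it on position $i$ moves the law of $s'$ by $\delta_i$. Pinsker's inequality gives $\sum_i\delta_i^2\le MS$, so the average of $\delta_i$ over the choices is at most $2M\sqrt{S/m}$.

By Lemma B.1, all changes together move the law of the states between phases by at most
$$2GbVM\sqrt{S/m}\le0.01,$$
provided $C_2$ is large. These states and the planted labels determine the frontier and the guess.

*Step 3: a protocol.* In the changed process, fix the bundles, all labels and orders, and the decoys outside the bundles. The secret keeps its law, and each $i_g$ is independent and uniform in $D_g$.

Every piece meets at most one bundle. The run is therefore a protocol in which player $g$ holds the entries of $D_g$ and announces the state after each piece that meets $D_g$. There are at most $V+PG\le2V$ messages, each of $S$ bits.

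Given a history, the *null rule* for player $g$ draws entries from $\mu^{D_g}$, conditioned on consistency with that player's earlier messages, and sends the resulting message. The *planted rule* conditions in addition on entry $i_g$ being $\varphi_g$. If that event has probability zero, it falls back on the null rule.

Given the secret and the positions $i_g$, the players' inputs are independent. They remain independent given any history. So the protocol is the process in which everyone uses the planted rule. Let $\mathsf Q$ be the process in which player $g$ uses the null rule while the frontier is below $k(g)$, and the planted rule afterwards.

Fix $g$ and $t\le2V$. Let $\Pi$ be the history before message $t$. Consider the event that $g$ sends this message while the frontier is below $k(g)$. Under $\mathsf Q$, this event and the history on it depend on the secret only through $\mathcal G_{k(g)-1}$, and they do not depend on $i_g$. By (H3), the expected distance between the two rules on this event is at most $\Gamma$ times its value when $(i_g,\varphi_g)$ is replaced by an independent pair of law $\mathrm{Unif}(D_g)\times\mu$.

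To bound that value, give player $g$ an actual input $X\sim\mu^{D_g}$ for the whole run. This agrees with $\mathsf Q$ while the frontier is below $k(g)$. Let $Y=(i,X_i)$, with $i$ independent and uniform in $D_g$. Given the secret and the other planted positions, the transcript carries at most $2VS/b$ information about $Y$, because the entries of $X$ are independent.

The two rules are the laws of message $t$ given $(\Pi,Y)$ and given $\Pi$. By Pinsker's inequality, their expected distance is at most $\sqrt{VS/b}$. Replacing $Y$ by an independent copy costs at most another $\sqrt{VS/b}$, again by Pinsker. Summing over $g$ and $t$, Lemma B.1 shows that the protocol is within
$$4GV\Gamma\sqrt{VS/b}\le0.01$$
of $\mathsf Q$, jointly with the secret.

Under $\mathsf Q$, the event that the frontier stays at most $K$, and the guess on that event, depend on the secret only through $\mathcal G_K$. Collecting the errors, the guess is correct with probability at most $0.5+0.06$. ∎

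## D Proof of Theorem 4.1

Let $\Lambda_0=\min\{\epsilon^{-2/3},\sqrt d\}$, so that $\Lambda_0\le\Lambda\le\Lambda_0^2$. In the notation of Proposition A.1, take the largest $L$ with
$$nR^3=w^{(L+1)(L+3)}\le\Lambda_0.$$
Both (i) and (ii) imply $m\ge\Lambda^C$. For large $C$ we therefore have $L\ge3$, $w\ge64$ and $m\ge3n^4$. Also $d\ge n^2R^6\ge2n^2q^2$. The choice of $L$ gives
$$\Lambda_0\le nR^6,\qquad\ln R\le\sqrt{\ln\Lambda\cdot\ln w}.$$

Set
$$H=\max\Big\{1,\ \min\Big\{R^{L-3},\ \Big\lfloor\frac{\ln(1/\epsilon)}{3\ln n}\Big\rfloor\Big\}\Big\}.$$
If $H=1$, the condition on $\epsilon$ in Proposition A.1 follows from $1/\epsilon\ge(nR^3)^{3/2}$. If $H>1$, it follows from $\epsilon\le n^{-3H}$. We obtain a hidden chain with $K=Hn$ and $G\Gamma\le\Lambda^{O(1)}$.

If $\Lambda_0=\epsilon^{-2/3}$, then $K\ge n\ge\Lambda/R^6$. Otherwise $\sqrt d\le nR^6$, and
$$K\ge\min\Big\{\frac{n^2}{R^3},\ \frac{n\ln(1/\epsilon)}{6\ln n}\Big\}\ge\frac\Lambda{R^{15}}.$$

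A correct algorithm guesses $\beta$ with probability at least $0.66$. For large $C$, Proposition B.3 applies in case (i) and Proposition C.1 applies in case (ii). So the algorithm makes $\Omega(Km/\log K)\ge m\Lambda/R^{O(1)}$ checks. The bound on $\ln R$ completes the proof. ∎

## E Proof of Theorem 4.3

We use the $\epsilon$-net theorem [19] in the following form. Take $O(\frac d\alpha\log\frac d{\alpha\delta})$ independent draws from a distribution on halfspaces of $\mathbb R^d$. With probability at least $1-\delta$, every point that lies in all of them violates a set of halfspaces of measure at most $\alpha$.

In each round, except with probability $1/(10T)$, every constraint occurs in the sample between $\frac12$ and $\frac32$ times its expected count. The reservoirs then draw from a law that is at least one third of the normalized weights. Apply the $\epsilon$-net theorem with $\alpha=1/(3T)$ and $\delta=1/(10T)$. With probability at least $0.8$, in every round the constraints violated by $x_t$ carry at most a $1/T$ fraction of the weight. The final total weight is then at most $m(1+1/T)^T\le3m$. So **each constraint is violated by at most $\nu$ iterates**.

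Take $x^*$ to be the feasible point of least norm. Then $\|x_t\|\le\|x^*\|\le1$ for all $t$.

*Case $T=d\nu+1$.* By the optimality conditions and Carathéodory's theorem for cones, $x^*$ is already the least-norm solution of at most $d$ of the constraints. Every iterate other than $x^*$ violates one of these. Hence some iterate equals $x^*$, and so do all later ones.

*Case $T=\nu+2u$.* The working set only grows, so $\|x_t-x_s\|^2\le\|x_t\|^2-\|x_s\|^2$ for $s\le t$. Put $\delta_t=(\|x_t\|^2-\|x_{t-\nu}\|^2)^{1/2}$. Each constraint holds at one of $x_{t-\nu},\dots,x_t$, so $f_i(x_t)\le\delta_t$. Since $\sum_{t>\nu}\delta_t^2\le\nu$, the $u$ selected iterates have $\delta_t\le\sqrt{\nu/u}$. At most $\nu$ of them violate any given constraint. Their average $\bar x$ therefore satisfies
$$f_i(\bar x)\le(\nu/u)^{3/2}\le\epsilon.$$

To count memory in bits, round the data to $O(\log(d/\epsilon))$ bits and relax each constraint by $\epsilon/4$. This changes only the constants.

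For the middle term of $\Lambda$ we use [10, Theorem 1.1]. Suppose the feasible region of a linear program lies in a ball of radius $R_1$ and contains a known ball of radius $R_0$. That theorem minimizes a unit-norm linear objective over it to accuracy $\epsilon$, using $\tilde O(d^2)$ space and $\tilde O(\sqrt d\log(mR_1^2/(R_0\epsilon)))$ passes. Apply it to
$$\min\ t\quad\text{subject to}\quad f_i(x)\le t\ \ (i\in[m]),\quad\|x\|_\infty\le1,\quad-1\le t\le4.$$
This region lies in a ball of radius $\sqrt d+4$ and contains the ball of radius $\frac12$ around $(0,3)$. The optimal value is at most $0$, so the output solves (3). Running the cheaper of this method and Algorithm 1 takes $\tilde O(m\Lambda)$ checks. ∎
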